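# PRESCRIBING THE EFFICIENT UNITS IN CONE RATIO DATA ENVELOPMENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For positive rational data, we ask which lists of decision making units (DMUs) can be made exactly the efficient set of the cone ratio model by a choice of its cones. If the cone $K$ on the DMUs may be chosen, and no positive multipliers make all DMUs efficient at once, linear programming decides the question. If $K$ is the nonnegative orthant and only the input and output cones may be chosen, the question is complete for the existential theory of the reals, already with one input and four outputs, and polyhedral cones may need exponentially many digits. For this $K$, the question is decidable in quasi-polynomial time when there are at most four inputs and outputs in total. With one input and an unrestricted number of outputs, it is polynomial for lists of at most four DMUs and NP-hard for lists of five.

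**KEY WORDS:** Data Envelopment Analysis, Cone Ratio Models, Efficient Sets, Existential Theory of the Reals

## 1. Introduction

We study the choice of cones in the model of Charnes, Cooper, Wei and Huang [1]. There are $n$ DMUs, with strictly positive rational input vectors $x_j\in E^m$ and output vectors $y_j\in E^s$. DMU$_j$ is evaluated by

$$(P_j)\quad\begin{cases}\max\ \mu^Ty_j\\ \text{s.t. }\ \sigma(w,\mu)\in K,\quad w^Tx_j=1,\quad w\in V,\ \mu\in U,\end{cases}$$

where

- $\sigma(w,\mu)$ is the slack vector, with entries $\sigma_k=w^Tx_k-\mu^Ty_k$;
- $V\subset E^m_+$ and $U\subset E^s_+$ are closed convex cones with nonempty interiors;
- $K\subset E^n_+$ is a closed convex cone.

Three orthants give the CCR model [2].

**Definition 1** ([1]): DMU$_j$ is "DEA-efficient" if $(P_j)$ has an optimal solution of value 1 in $\operatorname{Int}V\times\operatorname{Int}U$.

**Definition 2:** A nonempty list $S\subset\{1,\dots,n\}$ is "realizable" if, for $K=E^n_+$ and some $V,U$, the DEA-efficient DMUs are exactly those in $S$.

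The cones are meant to express expert judgment. It is therefore natural to ask whether an expert's list of efficient units can come from any cones at all. The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP. We prove the following.

1. If $K$ may also be chosen, and no positive $(w,\mu)$ has zero slack vector, then $|S|$ linear programs decide the question (section 2).
2. Realizability is $\exists\mathbb R$-complete for each fixed $(m,s)$ with $\max(m,s)\ge4$. For $m=1$, $s=4$, there are realizable lists for which every integer description of a polyhedral $U$ needs $2^{\Omega(n)}$ digits (section 3).
3. For $m+s\le4$, realizability is decidable in time $n^{O(\log n)}$ times a polynomial in the input length (section 4).
4. For $m=1$ and unrestricted $s$, realizability is polynomial for $|S|\le4$ and NP-hard for $|S|=5$ (section 5).

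With one input, hardness thus begins exactly at four outputs, unless NP has quasi-polynomial algorithms. We do not settle $(m,s)=(2,3),(3,2),(3,3)$, nor whether $(1,3)$ is polynomial.

The closest DEA work builds the cones from the optimal multipliers of exemplary units. This was done by Charnes, Cooper, Huang and Sun [3]. Tone [4] subdivided the multiplier simplex into cells and gave rules for choosing among such multipliers. Those constructions do not decide whether all other units can be excluded. The consistency tests of [5] take the restrictions as given. We know of no earlier complexity result for Definition 2.

In geometry, the convex transversal problem [6] is NP-hard, but there the boundary of the convex set must meet the targets and there are no obstacles. The nested polytope problem is $\exists\mathbb R$-complete in unbounded dimension (see [7]). Our hardness holds in dimension three, with no bound on the number of vertices of the convex set.

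We borrow several ideas. Variables are represented by vertices sliding on segments, as in [7], and are confined near one point, as in [8]. Our crossing gadget is a one-sided form of that in [9]. Repeated squaring forces high precision, as in [10]. Section 4 uses the doubling argument for time-dependent shortest paths [11], and section 5 adapts a device of Matsui [12].

## 2. Efficient Lists and Cells of Multipliers

**Theorem 1.** Suppose that $\sigma(w,\mu)\ne0$ for all $w>0$, $\mu>0$. A nonempty list $S$ is the efficient set for some $V,U,K$ if and only if, for each $j\in S$, the following linear system is solvable:

$$w>0,\quad\mu>0,\quad\sigma\ge0,\quad\sigma_j=0,\quad\sigma_k>0\ \ (k\notin S).$$

**Proof:** Let $S$ be the efficient set, and let $(w,\mu)$ show that $j$ is efficient. If $\sigma_k=0$, a positive multiple of $(w,\mu)$ shows that $k$ is efficient. So $(w,\mu)$ solves the system.

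Conversely, choose one solution for each $j\in S$. For small $\varepsilon>0$ all their slack vectors lie in

$$K=\Big\{\sigma\ge0:\ \sigma_k\ge\varepsilon\sum_i\sigma_i\ \text{ for all }k\notin S\Big\}.$$

Take orthants for $V$ and $U$. Every member of $S$ is then efficient. No other DMU is, because a nonzero $\sigma\in K$ has $\sigma_k>0$ for $k\notin S$. Q.E.D.

From now on $K=E^n_+$. For positive $v,u$, let $M(v,u)$ be the set of indices maximizing $u^Ty_k/v^Tx_k$. By rescaling, the efficient set is the union of the $M(v,u)$ over $\operatorname{Int}V\times\operatorname{Int}U$. We call DMU$_j$ "extreme efficient" if some $M(v,u)$ equals $\{j\}$.

**Lemma 1.** $S$ is realizable if and only if there are positive pairs $(v^j,u^j)$, $j\in S$, such that $j\in M(v^j,u^j)$ and $M(v,u)\subset S$ throughout $\operatorname{conv}\{v^j\}\times\operatorname{conv}\{u^j\}$.

**Proof:** Necessity follows from the convexity of $\operatorname{Int}V$ and $\operatorname{Int}U$. Conversely, $M(v,u)\subset S$ is an open condition. It therefore holds on the product of small closed convex neighborhoods of the two polytopes. Let these neighborhoods generate $V$ and $U$. Q.E.D.

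**Lemma 2.** Realizability belongs to $\exists\mathbb R$.

**Proof:** Guess the pairs of Lemma 1. For each $k\notin S$, there must be no $a,b\ge0$ for which $w=\sum a_jv^j$ and $\mu=\sum b_ju^j$ satisfy $\sigma\ge0$ and $w^Tx_k=\mu^Ty_k=1$. This system is linear in $(a,b)$, so we may also guess Farkas multipliers certifying its inconsistency. Q.E.D.

Repeating an input or an output changes neither the realizable lists nor the extreme efficient DMUs. Indeed, in Lemma 1 we may add the weights of the two copies, or split one weight equally between them.

For $m=1$, put $\ell_j(u)=u^Ty_j/x_j$ on the open simplex $\Delta$ of normalized output weights. The "cell" of $j$ is

$$N_j=\{z:\ \ell_j(z)\ge\ell_k(z)\text{ for all }k\}.$$

For $s=1$ use $\ell_j(v)=-v^Tx_j/y_j$ instead.

**Lemma 3.** If $m=1$ or $s=1$, then $S$ is realizable if and only if some convex subset of $\Delta$ meets exactly the cells $N_j$, $j\in S$. This subset may be taken to be a polytope, or to be open. Every finite family of rational affine functions on a rational $d$-simplex has the cells of a data set with $(m,s)=(1,d+1)$, and of one with $(m,s)=(d+1,1)$.

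**Proof:** The first two statements follow from Lemma 1 and its proof. For the last, let $f_j$ be the vector of values of $\ell_j$ at the vertices. With a large constant $c$, take $(x_j,y_j)=(1,\,c\mathbf 1+f_j)$, or $(x_j,y_j)=(c\mathbf 1-f_j,\,1)$. Q.E.D.

## 3. Four Outputs and the Existential Theory of the Reals

Let $\Phi$ consist of the maps $Z$, $(1+Z)/2$, $2Z-1$, $2-Z$ and their reciprocals. Each is a Möbius map that fixes 1 and is positive and strictly monotone on $(1/2,3/2)$.

**Definition 3:** A "network" is a system in variables $X_1,\dots,X_N\in(1/2,3/2)$. It consists of edge constraints $\varphi(X_i)\psi(X_j)>1$, with $\varphi,\psi\in\Phi$, and triangle constraints $X_iX_jX_k>1$, subject to the following conditions.

(N1) The edges and triangles form a simple plane graph, in which each triangle constraint bounds a face.

(N2) A variable in a triangle constraint occurs in exactly one other constraint, which is an edge constraint. Every other variable occurs in two or three edge constraints.

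(N3) Each edge constraint contains a "relay", that is, a variable occurring in two edge constraints and nowhere else.

(N4) Each variable occurs in an increasing factor and in a decreasing factor.

The Appendix converts strict polynomial inequalities into networks. Here we convert networks into data.

Extend the graph to a simple plane triangulation. The triangle constraints remain faces. Any 3-connected planar graph on $N$ vertices can be realized in polynomial time as a 3-polytope with integer coordinates of $O(N)$ bits [13]. Let $Q_0$ be such a realization, with vertices $p_i$, enlarged by the factor 6.

Each constraint corresponds to an edge or a facet $F$ of $Q_0$, whose barycenter $o_F$ is an integer point. Choose a rational affine function $h_F$ that vanishes on $F$ and is positive on $Q_0\setminus F$. When discussing one constraint, we number its variables modulo $k\in\{2,3\}$ and write it as $\prod_{a=1}^k\varphi_a(X_a)>1$.

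**Lemma 4.** One can compute in polynomial time

- lines $p_i(t)=p_i+td_i$,
- Möbius maps $\xi_i$ with $\xi_i(0)=\xi_i'(0)=1$, and
- for each constraint $F$, affine functions $g_1,\dots,g_k$ with sum $h_F$,

such that, for suitable constants $\alpha_a,\beta_a$,

$$g_a(p_a(t))=1+\alpha_at,\qquad g_{a+1}(p_a(t))=-(1+\beta_at),\qquad\frac{1+\alpha_at}{1+\beta_at}=\varphi_a(\xi_a(t)),\tag{1}$$

and $g_{a+2}(p_a(t))=0$ when $k=3$. Moreover, $\xi_i(t)=1+t$ unless $X_i$ is in a triangle constraint.

**Proof:** For a triangle constraint, take the affine function that is constant in the direction normal to $F$ and has values $1,-1,0$ at $p_a,p_{a-1},p_{a+1}$. Add $h_F/3$ to obtain $g_a$. Then $\sum g_a=h_F$.

For each factor $\varphi(X_i)$ of each constraint $F$, require

$$h_F(p_i(t))=\varphi'(1)\,t.\tag{2}$$

For a vertex $a$ of a triangle constraint, require also $g_{a+2}(p_a+d_a)=0$. This gives at most three linear equations on each $d_i$. We check that they are independent.

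At a vertex of a triangle constraint, the common kernel of the linear parts of $h_F$ and $g_{a+2}$ is spanned by $o_F-p_a$. The function $h_{F'}$ of its edge constraint increases strictly in that direction.

At any other vertex, the gradients of the $h_F$ lie in the relative interiors of distinct facets of a pointed three-dimensional cone, the inner normal cone. They are independent, since points interior to three different sides of a convex polygon are not collinear.

Next we make the two lines of each edge constraint skew. Choose the directions of the relays last, one at a time. Let $i$ be a relay with edges $F,F'$. Its direction is free along a vector $\kappa\neq0$ parallel to both planes $h_F=0$ and $h_{F'}=0$.

Suppose that the other end $j$ of $F$ already has its direction. The vectors $\kappa$ and $p_j-p_i$ are independent, because $h_{F'}(p_j)>0$. So they span the plane parallel to $h_F=0$, which does not contain $d_j$, by (2). Hence $\det(p_j-p_i,d_j,d_i)$ vanishes for only one value of the free parameter. One of the values $0,1,2$ therefore serves for both neighbors. By (N3), all the required pairs become skew.

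For a vertex of a triangle constraint, define $\alpha_a,\beta_a,\xi_a$ by (1). Then (2) gives $\xi_a'(0)=\alpha_a-\beta_a=1$. For the other vertices put $\xi_i(t)=1+t$.

For an edge constraint, the last equation of (1) now determines $\alpha_a,\beta_a$, and $\alpha_a-\beta_a=\varphi_a'(1)$. Since the two lines are skew, we can prescribe $g_1$ on both as (1) demands. By (2), $g_2=h_F-g_1$ also satisfies (1). Q.E.D.

All the $g_a$ vanish at $o_F$. Their gradients are independent. Indeed, a constant combination $\sum\gamma_ag_a$ is zero, evaluation at the $p_a$ shows that the $\gamma_a$ are equal, and $h_F\ne0$. Put

$$O_F=\{z:\ g_1(z)\le0,\dots,g_k(z)\le0\}.$$

**Lemma 5.** Let $q_i=p_i(t_i)$ and $X_i=\xi_i(t_i)$. For a constraint $F$, suppose that all $A_a=1+\alpha_at_a$ and $B_a=1+\beta_at_a$ are positive.

(i) If the constraint fails, then $O_F$ contains $\sum\lambda_aq_a/\sum\lambda_a$, where $\lambda_1=1$ and $\lambda_a=\lambda_{a-1}B_{a-1}/A_a$ for $2\le a\le k$.

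(ii) If it holds and all $|t_i|$ are sufficiently small, then $O_F$ misses $\operatorname{conv}\{q_1,\dots,q_N\}$.

**Proof:** By (1), the constraint says $\prod A_a>\prod B_a$.

(i) At the stated point, $g_a$ has the sign of $\lambda_aA_a-\lambda_{a-1}B_{a-1}$. This is zero for $a\ge2$. For $a=1$ it is $A_1(1-\prod B_a/\prod A_a)\le0$.

(ii) Let $\rho=(\prod A_a/\prod B_a)^{1/k}>1$. Put $\gamma_1=1$ and $\gamma_{a+1}=\gamma_aA_a/(\rho B_a)$, which is consistent modulo $k$. The function $G=\sum\gamma_ag_a$ is nonpositive on $O_F$, while $G(q_a)=\gamma_aA_a(1-1/\rho)>0$. As the $t_i$ tend to zero, $G$ tends to $h_F$. Thus $G$ is also positive at the remaining $q_i$. Q.E.D.

**Lemma 6.** Fix a rational $\eta\in(0,1/2)$. From a network one can compute in polynomial time a number $\delta>0$, a list $S$, and $O(N)$ affine functions on an open tetrahedron $\Delta$, with the following properties.

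(I) If the network has solutions arbitrarily near $(1,\dots,1)$, then $S$ is realizable.

(II) A convex $Q\subset\Delta$ meeting exactly the listed cells contains, for each $i$, a point $p_i(t_i)$ with $|t_i|\le\delta$. For every such choice of points, $X_i=\xi_i(t_i)$ solves the network, and $|X_i-1|\le\eta$.

(III) Every DMU is extreme efficient, and no point belongs to all the cells.

**Proof:** *Construction.* By (N4) and (2), there are positive multiples $h_i^+,h_i^-$ of two of the $h_F$ with $h_i^\pm(p_i(t))=\pm t$.

Choose interior points $b_i,b_i'$ of $Q_0$ such that $p_i,\ p_i+d_i,\ b_i,\ b_i'$ are affinely independent. They can be found among the midpoints between the vertices and their centroid. Introduce affine coordinates $(t,\nu,\nu')$ by

$$z=p_i+td_i+\nu(p_i-b_i)+\nu'(p_i-b_i'),$$

and let

$$T_i=\{z:\ \nu\ge0,\ \nu'\ge0,\ h_i^+\ge-\delta,\ h_i^-\ge-\delta\}.$$

We have $h_i^\pm=\pm t-\nu h_i^\pm(b_i)-\nu'h_i^\pm(b_i')$, and $h_i^\pm$ is positive at $b_i$ and $b_i'$. So $T_i$ is a tetrahedron containing $p_i$, on which $|t|\le\delta$. Its diameter is proportional to $\delta$.

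Choose $\delta$ so that:

(a) Every $T_i$ has diameter less than $1/4$, and less than the distance of every $b_j,b_j'$ from the boundary of $Q_0$.

(b) Whenever all $|t_i|\le\delta$, we have $|\xi_i(t_i)-1|\le\eta$, all $A_a,B_a$ are positive, and the point in Lemma 5(i) is within $1/4$ of $o_F$.

The coefficients involved have polynomial bit length, and the quantities in (b) are rational functions of bounded degree in at most three of the $t_i$. So $\delta=2^{-\mathrm{poly}(N)}$ suffices.

To each of the distinct integer points $w=p_i$ and $w=o_F$ attach a family $\Gamma_w$ of affine functions:

| $w$ | listed members | unlisted members |
|---|---|---|
| $p_i$ | $0,\ -\nu,\ -\nu'$ | $-h_i^+-\delta,\ \ -h_i^--\delta$ |
| $o_F$ | $g_1,\dots,g_k$ | $0$ |

Let $\Delta$ contain the unit neighborhood of $Q_0$. Choose $\varepsilon>0$ so that $\varepsilon|g|<1/4$ on $\Delta$ for all these functions $g$. The DMUs are the pairs $(w,g)$ with $g\in\Gamma_w$, and

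$$\ell_{w,g}(z)=2w^Tz-|w|^2+\varepsilon g(z)=|z|^2-|z-w|^2+\varepsilon g(z).$$

The cell of $(w,g)$ is contained in the set where $g$ is largest in $\Gamma_w$. If $|z-w|\le1/4$, then $|z-w'|^2-|z-w|^2\ge1/2$ for every other $w'$. So within distance $1/4$ of $w$ the two sets coincide, and no cell of another family is present. In particular, the cell of $(p_i,0)$ is $T_i$.

*Property (I).* Take a solution very near $(1,\dots,1)$, put $t_i=\xi_i^{-1}(X_i)$, and let $Q=\operatorname{conv}\{p_i(t_i)\}$.

The point $p_i(t_i)$ lies in the three listed cells at $p_i$. The two unlisted cells there lie in the half-spaces $h_i^\pm\le-\delta$. These miss $Q_0$, and hence miss $Q$ when the $t_i$ are small.

At a point of $F$ obtained by moving slightly from $o_F$ toward $p_a$, the function $g_a$ is strictly largest in $\Gamma_{o_F}$. So $Q$ meets its cell. The cell of $(o_F,0)$ lies in $O_F$, which $Q$ misses by Lemma 5(ii).

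*Property (II).* The set $Q$ contains a point $z_i\in T_i$ for each $i$. Comparing support functions and using (a), we see that $\operatorname{conv}\{z_i\}$ contains all the $b_j,b_j'$. If $z_i$ has coordinates $(t,\nu,\nu')$, then $Q$ contains

$$\frac{z_i+\nu b_i+\nu'b_i'}{1+\nu+\nu'}=p_i\Big(\frac{t}{1+\nu+\nu'}\Big).$$

This proves the first assertion. If a constraint $F$ failed for some choice of the $t_i$, then Lemma 5(i) and (b) would give a point of $Q$ in the unlisted cell of $(o_F,0)$.

*Property (III).* At $p_i$, the function $0$ is strictly largest in the interior of $T_i$. Each other member of $\Gamma_{p_i}$ is strictly largest just outside the corresponding facet. At $o_F$, every member is strictly largest somewhere nearby, because the $g_a$ have independent gradients. Finally, $T_1\cap T_2=\emptyset$. Q.E.D.

**Theorem 2.** For each fixed $(m,s)$ with $\max(m,s)\ge4$, realizability is $\exists\mathbb R$-complete. It remains so when every DMU is extreme efficient.

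**Proof:** Membership is Lemma 2. By Mnëv's theorem [14] (see also [15]), it is $\exists\mathbb R$-complete to decide whether there are points in the plane with a prescribed nonzero orientation for every triple. This is a system of strict determinant inequalities, each of bounded size. By scaling, if it has a solution, it has solutions arbitrarily near $0$.

Apply Lemma A of the Appendix and then Lemma 6. The resulting list is realizable if and only if the points exist. Lemma 3 gives data with $(m,s)=(1,4)$ or $(4,1)$. Repeating inputs and outputs gives the other cases. Q.E.D.

By (III) and Theorem 1, every nonempty list in these data sets is an efficient set once $K$ may be chosen. The difficulty comes entirely from requiring $V$ and $U$ to do the work.

**Corollary 1.** For $m=1$, $s=4$ and infinitely many $n$, there are data of bit length polynomial in $n$ and a realizable list with the following property. Every polyhedral cone $U$ realizing the list, given by integer generators or by integer inequalities, has an entry with $2^{\Omega(n)}$ bits.

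**Proof:** Apply Lemmas A and 6 to the system

$$\tau_i>0\ \ (0\le i\le r),\qquad\tau_i^2-\tau_{i+1}>0\ \ (0\le i<r).\tag{3}$$

It has solutions arbitrarily near $0$, so the list is realizable. Also $n=O(r)$.

Suppose that the entries describing $U$ have at most $B$ bits. Let $Q\subset\Delta$ be the section of $\operatorname{Int}U$. Since the dimension is fixed, its facet inequalities have $O(B)+\mathrm{poly}(r)$ bits.

Let $X_i=1+\tau_r$. This variable is in no triangle constraint, so $\xi_i(t)=1+t$. By (II), the set of $t\in[-\delta,\delta]$ with $p_i(t)\in Q$ is a nonempty interval. Its midpoint is rational, with $O(B)+\mathrm{poly}(r)$ bits. By (II) and Lemma A, this midpoint is the value of $\tau_r$ in a solution of (3) with $\tau_0<1/2$. It therefore lies strictly between $0$ and $2^{-2^r}$. Hence $B=\Omega(2^r)$. Q.E.D.

## 4. At Most Four Inputs and Outputs

Let $\Delta$ be a triangle. The "obstacles" are the unlisted cells and the three closed half-planes outside $\Delta$. Let $Z$ be their union. The "targets" are the sets $N_j\cap\overline\Delta$, $j\in S$. By Lemma 3, we seek a "solution": an open convex set that misses $Z$ and meets every target.

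Let $\mathcal L$ consist of the lines bounding $\Delta$ and the lines $\ell_i=\ell_j$. Let $\mathcal P$ be the set of their intersection points. Every obstacle and target has its vertices in $\mathcal P$ and its edges on lines of $\mathcal L$. The next lemma follows the usual argument for maximal lattice-free sets [16].

**Lemma 7.** If there is a solution, there is one that is the interior of a polygon with at most $n+3$ sides, such that:

(i) each side lies on a line of $\mathcal L$ or has a point of $\mathcal P$ in its relative interior;

(ii) the interior contains the centroid of three points of $\mathcal P$, not necessarily distinct.

**Proof:** Enlarge a solution to a maximal open convex set missing $Z$. Separating it from each obstacle shows that it is the interior of a polygon with at most $n+3$ sides.

The relative interior of each side meets an obstacle. Otherwise, since the obstacles are polyhedral, we could attach a sufficiently flat triangle along that side. The line of the side supports this obstacle, either in a vertex or along an edge. This proves (i).

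If two sides contain points $p,p'$ of $\mathcal P$ in their relative interiors, use $p,p,p'$ for (ii). If just one side contains such a point $p$, let $p'$ be a vertex of the polygon off that side. It belongs to $\mathcal P$ by (i). If no side does, use three vertices. Q.E.D.

We try each of these polynomially many centroids $c$. A "flag" $(z,\theta)$ is a point $z$ together with the directed line through it at angle $\theta\in\mathbb R$. Let $H$ be the open half-plane to the left of the line. The flag is "admissible" if

$$c\in H,\qquad[c,z)\cap Z=\emptyset,\qquad H\text{ meets every target}.$$

A flag can move by sliding its point forward or by rotating its line to the left about its point. A "tour" is a finite sequence of such moves, through admissible flags only, from some $(z,\theta)$ to $(z,\theta+2\pi)$.

**Lemma 8.** A polygonal solution containing $c$ exists if and only if a tour exists.

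**Proof:** Going around the boundary of a solution gives a tour. Conversely, a closed path that turns only left, through a total angle $2\pi$, bounds a convex polygon. The lines of the flags are its supporting lines, so $c$ is an interior point. The interior is the union of the segments $[c,z)$, and so misses $Z$. A target missing the interior would be weakly separated from it by a supporting line, contrary to admissibility. Q.E.D.

**Theorem 3.** If $m+s\le4$, realizability can be decided in time $n^{O(\log n)}$ times a polynomial in the input length.

**Proof:** For $m=s=2$, the cones are described by four real numbers, and $(v,u)$ by two more. Realizability is then a sentence in six variables, involving $O(n^2)$ polynomials of bounded degree. Cylindrical decomposition decides it in polynomial time [17]. Repeating inputs or outputs covers the smaller cases. There remain $(1,3)$ and $(3,1)$, for which we fix $c$ and search for a tour.

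*Tracks.* Consider the flags with $0\le\theta<4\pi$ whose point is in $\mathcal P$ or whose line is in $\mathcal L$. They form polynomially many one-parameter families. For a rotating family use the parameter $\tan\theta$, cutting at multiples of $\pi/2$. For a sliding family use an affine coordinate that increases forward.

Cut these families at polynomially many rational values, periodically in $\theta$, so that admissibility is constant on each resulting point or open interval. Call the admissible parts "tracks". Increasing the parameter within a track is an allowed move.

*Steps.* A "step" from $(z,\theta)$ to $(z',\theta')$ consists of a slide of positive length, a rotation through an angle in $(0,\pi)$, and another slide of positive length, all admissible. Let $a$ be the intersection of the two lines. For admissible end flags with $0<\theta'-\theta<\pi$, a step exists exactly when:

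- $z\in H'$ and $z'\in H$;
- the triangles $cza$ and $caz'$, without their sides opposite $c$, miss $Z$;
- $H\cap H'$ meets every target.

The last condition expresses admissibility of the rotation, by the separation argument of Lemma 8.

These conditions are determined by the positions of $z,z',a$ relative to the lines through two points of $\mathcal P\cup\{c\}$, and by the positions of the points of $\mathcal P\cup\{c,z,z'\}$ relative to the two flag lines. Let the flags vary on tracks $I,J$, with parameters $\alpha,\beta$. Their points and lines have homogeneous coordinates of degree at most one in the parameter, and $a$ is the cross product of the lines. So the existence of a step depends on the signs of polynomially many functions

$$c_0+c_1\alpha+c_2\beta+c_3\alpha\beta.\tag{4}$$

Let $R_0(I,J)$ consist of the $(\alpha,\beta)$ for which there is a step from some $\alpha'\ge\alpha$ in $I$ to some $\beta'\le\beta$ in $J$. With $\circ$ denoting composition of relations from left to right, define

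$$R_{h+1}(I,J)=R_h(I,J)\cup\bigcup_{I'}R_h(I,I')\circ R_h(I',J).$$

Take $h=\lceil\log_2(n+3)\rceil$. If $(\alpha,\alpha)\in R_h(I,I+2\pi)$ for some $I$ and $\alpha$, then there is a tour. Conversely, take the polygon of Lemma 7 and its point $c$. Choosing a flag on a track in the relative interior of each side gives such a pair.

*Size of the relations.* Each relation is preserved by decreasing $\alpha$ or increasing $\beta$. Its section at $\alpha$ is therefore a final segment of $J$, whose left endpoint $f(\alpha)$ is nondecreasing. We store it in pieces, which are points or intervals. On each piece, $f$ is a constant or a rational Möbius map, and the endpoint is either always included or always excluded. Empty and full sections count as constants.

The zero sets of (4) are Möbius graphs and lines parallel to the axes. Cutting at their poles and crossings, and taking the running infimum from the right, gives $R_0$ in polynomially many pieces.

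The composition of relations with $T$ and $T'$ pieces has $O(T+T')$ pieces. Indeed, by monotonicity, the preimage under the first endpoint function of each piece of the second is an interval. Also, Möbius maps are closed under composition.

The union of $M$ relations with at most $T$ pieces each has $O(M^2T)$ pieces. Indeed, each pair has $O(T)$ common pieces, on each of which the two functions coincide or agree at most twice.

Each round thus multiplies the number of pieces by $n^{O(1)}$, and the final number is $n^{O(\log n)}$.

Every Möbius map that occurs is a composition of $O(n)$ initial ones. Every finite constant or breakpoint is an initial one or a crossing of two such maps, carried through $O(h)$ such maps or their inverses. These numbers have degree at most two and polynomial bit length, so they can be compared in polynomial time. The final test solves one quadratic inequality on each piece. Q.E.D.

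## 5. Short Lists

In this section $m=1$, and $s$ is part of the input. For $j\in S$, let $G_j$ be the set of $u>0$ with $j\in M(1,u)\subset S$. It is a convex cone, described by weak and strict linear inequalities.

**Theorem 4.** Let $m=1$ and $|S|\le4$. Then $S$ is realizable if and only if one of the following holds.

(I) Some $j\in S$ has $G_j\cap G_i\ne\emptyset$ for all $i\in S$.

(II) $|S|=4$, and for some numbering of $S$ there are $p\in G_1\cap G_2$ and $q\in G_3\cap G_4$ with $p+q\in G_2\cap G_3$.

Hence a bounded number of linear programs decides realizability.

**Proof:** In case (I), the section of $G_j$ meets exactly the listed cells. In case (II), so does the normalized segment from $p$ to $q$, which lies in $G_2\cup G_3$.

Conversely, let a polytope $Q$ meet exactly the listed cells. The closed convex sets $Q\cap N_j$ cover $Q$, so their intersection graph is connected. If one vertex is adjacent to all the others, (I) holds. Otherwise the graph is a path or a cycle on four vertices. The cycle is impossible by the nerve theorem, since $Q$ is contractible.

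For the path $1,2,3,4$, take $p\in Q\cap N_1\cap N_2$ and $q\in Q\cap N_3\cap N_4$. The segment $[p,q]$ is covered by the closed sets $N_1\cup N_2$ and $N_3\cup N_4$. It therefore meets $N_2\cap N_3$, necessarily between its endpoints. Rescaling $p$ and $q$ gives (II). Q.E.D.

**Lemma 9.** From a 3SAT formula one can compute in polynomial time an open polyhedron $P$ and affine functions $A,C$, with $1\le C<2$ and $A\ge C^2-1/4$ on $P$, such that the formula is satisfiable if and only if $A<C^2$ somewhere on $P$. In that case such a point exists with all coordinates in $[0,2]$.

**Proof:** For $r$ Boolean variables, use coordinates $a_i,b_i$, $1\le i\le r$. Put $\tau_r=\omega_r=0$ and

$$\tau_{i-1}=\frac{3a_i+\tau_i}{4},\qquad\omega_{i-1}=\frac{9a_i+6b_i+\omega_i}{16}.$$

Define $P$ by $0<a_i<1$, $b_i>0$, $b_i>a_i+\tau_i-1$, and the requirement that the literals of each clause, read as $a_i$ or $1-a_i$, sum to more than $1/2$.

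On $P$ we have $0\le\tau_i<1$ and

$$a_i\tau_i-b_i<\min\{a_i\tau_i,\,(1-a_i)(1-\tau_i)\}\le a_i(1-a_i).$$

Hence

$$\omega_0-\tau_0^2=\sum_i16^{-i}\big[9a_i(1-a_i)+6(b_i-a_i\tau_i)\big]\ge3\cdot16^{-r}\sum_ia_i(1-a_i).$$

Take $C=1+\tau_0$ and $A=1+2\tau_0+\omega_0-16^{-r}/4$. If $A<C^2$, each $a_i$ is within $1/6$ of $0$ or $1$, and rounding satisfies every clause. Conversely, a satisfying assignment, with $b_i=a_i\tau_i$, is a point of $\overline P$ at which $\omega_0=\tau_0^2$. Nearby points of $P$ have $A<C^2$. Q.E.D.

**Theorem 5.** For $m=1$ and unrestricted $s$, realizability is NP-hard for lists of five DMUs.

**Proof:** Add coordinates $h_1,h_2,h_3,h_4,e$ to those of Lemma 9. Let $\Delta$ contain the cube in which every coordinate lies in $[-20,20]$. The listed functions are $\ell_j=\sum_{i<j}h_i$, for $j=1,\dots,5$. Consider four systems of strict affine inequalities:

$$\begin{aligned}
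W_1:&\quad(a,b)\in P,\quad h_2<-1,\quad-4C<h_3<0,\quad h_4>-C,\quad e>4A;\\
W_2:&\quad h_1+h_4<0;\\
W_3:&\quad e<h_1;\\
W_4:&\quad h_1>0,\quad0<h_2<h_3,\quad e>0.
\end{aligned}$$

Write each inequality as $g<0$. Let $D$ be 20 times the largest sum of absolute values of the coefficients of any such $g$. The unlisted functions are

$$\frac{\ell_i+\ell_j}{2}\ \ (|i-j|\ge2),\qquad\frac{\ell_i+\ell_{i+1}}{2}+\frac{g}{4D}\ \ (g<0\text{ in }W_i).$$

Suppose that a polytope $Q$ meets exactly the listed cells. Because of the first unlisted family, nonconsecutive listed cells are disjoint in $Q$. By connectedness, consecutive ones meet in $Q$. At each point of $Q\cap N_i\cap N_{i+1}$ we have $h_i=0$, and the second family forces $W_i$.

Take $p\in Q\cap N_1\cap N_2$ and $q\in Q\cap N_4\cap N_5$. For $i=2,3$, the segment $[p,q]$ meets $N_i\cap N_{i+1}$. It does so at a positive multiple of $p+\lambda_iq$, where $\lambda_i=-h_i(p)/h_i(q)>0$. Evaluate $A$ and $C$ at $p$. Since $h_1(p)=h_4(q)=0$, and $W_2,W_3$ are homogeneous, we obtain

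$$\lambda_3/\lambda_2<4C,\qquad0<\lambda_2h_1(q)<C,\qquad\lambda_3h_1(q)>4A.$$

Thus $A<C^2$, and the formula is satisfiable.

Conversely, take the point of Lemma 9 and a number $\kappa$ with $3/4\le A/C<\kappa<C$. Keeping $(a,b)$ fixed, consider the segment with endpoints

$$(h_1,h_2,h_3,h_4,e)=(0,-1,-4C,-C,4A)\quad\text{and}\quad(\kappa,1,1,0,0).$$

Here $\lambda_2=1$ and $\lambda_3=4C$, so $W_2$ and $W_3$ hold where $h_2=0$ and $h_3=0$, respectively. Perturb the endpoints slightly, keeping $h_1=0$ at the first and $h_4=0$ at the second, so that they satisfy $W_1$ and $W_4$.

Parametrize the segment by $\theta\in[0,1]$. Each $h_i$ increases with slope at least $1/2$ and vanishes at some $\theta_i$, where $0=\theta_1<\theta_2<\theta_3<\theta_4=1$. So all five listed functions attain $\max_j\ell_j$ on the segment, and only consecutive ones tie for it. No coordinate changes by more than 20. For an inequality $g<0$ of $W_i$, therefore,

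$$\max_j\ell_j-\frac{\ell_i+\ell_{i+1}}2\ \ge\ \frac{|h_i|}2\ \ge\ \frac{|\theta-\theta_i|}4\ >\ \frac g{4D}.$$

No unlisted function is maximal anywhere on the segment. By Lemma 3, the list is realizable. Q.E.D.

## Appendix

Consider a system $\Sigma$ of inequalities $P(\tau)>0$. Each $P$ is a formula built from variables by $+,-,\times$, without constants, and its size is at most a fixed bound.

**Lemma A.** There is a rational $\eta\in(0,1/2)$, depending only on this bound, with the following property. From $\Sigma$ one can compute in polynomial time a network that includes a variable $X=1+\tau$ for each variable $\tau$ of $\Sigma$, such that:

(i) if $\Sigma$ has solutions arbitrarily near $0$, the network has solutions arbitrarily near $(1,\dots,1)$;

(ii) every solution of the network with all $|X_i-1|\le\eta$ gives a solution of $\Sigma$.

The variables $1+\tau$ lie in no triangle constraint. For system (3), the network has $O(r)$ variables.

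**Proof:** *Step 1: formulas.* If $A=1+a$ and $B=1+b$, then

$$1-a=2-A,\qquad1+a+b=2\Big(B\cdot\frac{1+A/B}{2}\Big)-1,\qquad1+ab=1+(AB-1)-(a+b).$$

The third expression reduces to the first two, applied to $AB$, $A$ and $B$. So $1+P$ is a formula tree of bounded size in the $X$'s, whose gates are products and maps from $\Phi$. Replace every leaf $X$ by $X\cdot X\cdot(1/X)$.

Every subformula equals 1 when all the variables do. Choose $\eta$ so that all subformulas stay in $(1/2,3/2)$ when the variables are within $\eta$ of 1.

*Step 2: one inequality for each node.* Give the root the sign $+1$. A child inherits the sign of its parent, except that the sign is reversed below a decreasing map. For a node $\nu$ with sign $e_\nu$, introduce a variable $Z_\nu$ and the constraint

$$(G_\nu/Z_\nu)^{e_\nu}>1.$$

Here $G_\nu$ is the gate applied to the variables of the children, or is $X$ at a leaf. For the root variable $Z$, add $ZW>1$ and $Z/W>1$, with a new variable $W$.

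Let $F_\nu$ be the true value of the subformula at $\nu$. In any solution within $\eta$ of 1, induction gives $e_\nu(F_\nu-Z_\nu)>0$. At the root this gives $1+P>Z>1$. Conversely, if $P>0$, choose the $Z_\nu$ from the leaves upward, arbitrarily near the $F_\nu$, and take $W=1$.

Each constraint now says that a product of two or three maps from $\Phi$, applied to distinct variables, exceeds 1. Condition (N4) holds. For the original variables it follows from the replacement of the leaves.

*Step 3: copying.* Some increasing occurrences of a variable $X$ may be replaced by a new variable $X'$, with the added constraint $X/X'>1$. Decreasing occurrences are treated in the same way, with $X'/X>1$. New solutions restrict to old ones, and old solutions extend with $X'$ arbitrarily near $X$. Condition (N4) is preserved.

Use one binary tree of copies for the increasing occurrences of each variable and one for the decreasing occurrences. Every variable then occurs at most three times.

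*Step 4: crossings.* Draw the incidence graph of variables and constraints in the plane. By further copying along its arcs, arrange that each crossing has its own pair of comparisons $X'<X$ and $Y'<Y$, on four variables that each occur twice. Replace the pair by

$$Z<XY,\qquad X'Y<Z,\qquad XY'<Z,$$

where $Z$ is new. Such a $Z$ exists exactly when both comparisons hold, and it is near 1 when the four variables are.

The ends of the arcs surround the crossing in the order $X,Y,X',Y'$. Each new constraint involves $Z$ and two consecutive ends. With $Z$ at the center, the crossing disappears. Condition (N4) and the bound of three occurrences are preserved.

*Step 5: triangles and relays.* Replace each constraint $\varphi_1(X)\varphi_2(Y)\varphi_3(Z)>1$ by

$$ABC>1,\qquad\varphi_1(X)/A>1,\qquad\varphi_2(Y)/B>1,\qquad\varphi_3(Z)/C>1,$$

with new variables $A,B,C$ drawn as a small empty triangle. Finally, subdivide every edge constraint by one copy. The result satisfies (N1)–(N4), and all the steps preserve (i) and (ii).

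For (3), the system before Step 4 consists of $O(r)$ blocks of bounded size, each joined only to its neighbors. Drawing them in consecutive strips gives $O(r)$ crossings. Q.E.D.
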